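\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Competitive Propagation: Exact Limits, Multistability and Non-convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two models of Mei and Bullo for $R$ products competing on a social network. For the social-self model we remove all structural hypotheses from their asymptotic theorem. We obtain a necessary and sufficient condition for all solutions to converge, the limit in closed form, and the exact worst-case rate. For the nonlinear self-social model, Mei and Bullo conjectured that there is a unique fixed point and that it attracts every solution. We disprove both assertions, using undirected networks and strictly positive conversion matrices. For every $R\ge4$ there is a six-node example with at least $\lfloor R/2\rfloor$ stable fixed points. For every $R\ge7$ there is a two-node example whose fixed point is unique, but in which almost no solution converges. On the other hand, we prove global exponential convergence on every network in two situations: for two products, unless the conversion matrix is a permutation matrix, and for any primitive conversion matrix when the individuals' open-mindedness is equal or close enough to a common value. The conjecture remains open for three products and general open-mindedness.
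\end{abstract}

\noindent\textbf{Keywords:} competitive propagation, product-conversion graph, convergence rate, global stability, multistability

\section{Introduction}

\emph{a) Motivation and problem description:}
A consumer may change product by imitating an acquaintance (social conversion) or independently of anyone else (self conversion). Mei and Bullo~\cite{MB} combined these mechanisms in two network competitive propagation models (NCPMs), which differ in which mechanism acts first. The social-self NCPM is linear and the self-social NCPM is quadratic. For each of them one wants to know whether the adoption probabilities settle down, at what values, and how quickly.

\emph{b) Literature review:}
The main theorem of~\cite{MB} (Theorem~7 there) proves convergence of the social-self NCPM on a strongly connected network under three hypotheses on the product-conversion graph. Its absorbing components must be aperiodic, the matrix of each must have a positive column, and each transient product must be able to enter an absorbing component in one step. A bound on the rate is given when this graph is strongly connected. When there are several absorbing components and also transient products, the limiting shares of the components are not determined.

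For the self-social NCPM, \cite{MB} treats two products with positive conversion probabilities $\delta_{rs}$. It shows that the fixed point is unique, and that it attracts all solutions if $\delta_{22}\ge\delta_{11}$ and every individual's open-mindedness is below $(\delta_{22}+\delta_{11})/(3\delta_{22}-\delta_{11})$. For more products, uniqueness and global convergence are conjectured on the basis of simulations. We know of no later work that decides this conjecture. Recent convergence results for competing products, such as~\cite{Alutto}, concern other dynamics.

Exact linear equations for the marginals of interacting Markov chains go back to the influence model~\cite{ARLV}. Bolzern, Colaneri and De Nicolao~\cite{BCD} derive such equations in continuous time for identical agents with unbiased influence, and prove consensus. Convergence criteria involving two graphs are known for belief systems driven by a Kronecker product~\cite{PPTF,NOU}. The self-social NCPM is closer to population genetics. With identical individuals in identical states it is a haploid selection-mutation equation, for which convergence to a Perron vector is classical~\cite{Moran}. On a network it resembles the migration-selection models surveyed in~\cite{Burger}.

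\emph{c) Contribution:}
Firstly, Theorem~\ref{thm:linear} describes the social-self NCPM for every network and every product-conversion graph. All solutions converge exactly when the periods of the absorbing components of one graph are coprime to those of the other. The theorem gives the limit and the exact worst-case rate, and thereby determines the shares left open in~\cite{MB}.

Secondly, we prove global exponential convergence of the self-social NCPM for two products with no restriction on open-mindedness, excluding only the two permutation matrices, for which it is false (Theorem~\ref{thm:two}). We also prove it for any number of products when the conversion matrix is primitive and open-mindedness is constant, or close enough to a constant (Theorem~\ref{thm:hom}).

Thirdly, and this is our principal result, we disprove the conjecture. Uniqueness fails for every $R\ge4$, and any two distinct levels of open-mindedness suffice for this on a suitable network (Theorem~\ref{thm:multi}). For every $R\ge7$, convergence can fail although the fixed point is unique (Theorem~\ref{thm:osc}).

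\emph{d) Organization:}
Section~2 recalls the models. Sections~3 and~4 treat the social-self and the self-social NCPM, respectively. Section~5 lists what remains open.

\section{Model Description and Notations}

\emph{a) Social network:}
There are $n\ge2$ individuals. Individual $i$ has open-mindedness $\alpha_i\in(0,1)$ and observes $j$ with probability $\tilde a_{ij}$, where $\tilde A=(\tilde a_{ij})$ is row-stochastic. We call the network \emph{undirected} if $\tilde a_{ij}=a_{ij}/N_i$, where $A=(a_{ij})$ is the adjacency matrix of a connected simple graph with degrees $N_i$. This is the setting of~\cite{MB} and of our counterexamples. Elsewhere $\tilde A$ is arbitrary unless we say otherwise.

\emph{b) Competing products:}
There are $R\ge2$ products and a row-stochastic conversion matrix $\Delta=(\delta_{rs})$ with diagonal $\bm\delta=(\delta_{11},\dots,\delta_{RR})^\top$. Its digraph $G(\Delta)$ is the product-conversion graph. A strongly connected component (SCC) is \emph{absorbing} if no edge leaves it.

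\emph{c) Adoption behavior:}
All individuals update simultaneously and independently. In the \emph{social-self} Markov chain, $i$ copies the observed individual with probability $\alpha_i$ and otherwise makes one transition of $\Delta$. In the \emph{self-social} chain, $i$ first makes a transition of $\Delta$. If this leaves the product unchanged, $i$ copies the previous state of the observed individual with probability $\alpha_i$.

Let $\cS$ be the set of row-stochastic $n\times R$ matrices, the entry $p_{ir}$ standing for the probability that $i$ holds product $r$. Write $\bm p^{(i)}$ and $\bm p^{(-i)}$ for the $i$-th rows of $P$ and $\tilde AP$. Treating distinct individuals as independent, Mei and Bullo obtain the social-self NCPM $P(t+1)=f(P(t))$ and the self-social NCPM $P(t+1)=F(P(t))$, where
\begin{align}
f(P)&=\diag(\bm\alpha)\tilde AP+(I-\diag(\bm\alpha))P\Delta,\label{eq:f}\\
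F(P)^{(i)}&=\bm p^{(i)}C(\alpha_i)+\alpha_i\,(\bm p^{(i)}\bm\delta)\,\bm p^{(-i)},
\qquad C(a)=\Delta-a\diag(\bm\delta).\label{eq:F}
\end{align}
Both maps send $\cS$ into itself, and all solutions start in $\cS$.

\emph{d) Problem description:}
The conjecture in the Conclusion of~\cite{MB} is that, for $R>2$, the map $F$ has a unique fixed point in $\cS$ and every solution converges to it. Some connectivity of $G(\Delta)$ is clearly needed, as $\Delta=I$ shows. Our counterexamples satisfy the strongest such condition: every entry of $\Delta$ is positive.

\emph{e) Notations:}
The inequalities $\succeq$ and $\succ$ are entrywise, $\one$ is a column of ones, and $\|X\|_\infty$ is the largest absolute row sum. We write $\bm w(K)$ for the left Perron vector of $K$, normalized to have sum one. For row-stochastic $K$ let $K^\infty=\lim_T T^{-1}\sum_{t<T}K^t$, the spectral projection for the eigenvalue $1$. Recall that a number $z$ with $|z|=1$ is an eigenvalue of such a $K$ exactly when $z^d=1$ for the period $d$ of some absorbing SCC of $G(K)$.

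Let $Z=\{X\in\mathbb R^{n\times R}:X\one=0\}$. A fixed point is \emph{linearly stable} if the Jacobian there, acting on $Z$, has spectral radius less than one. Such a point attracts a neighborhood in $\cS$ exponentially fast.

\section{Network Competitive Propagation Model with Social-self Conversion}

\subsection{Exactness of the social-self NCPM}

The following is an instance of the linear closure of the influence model~\cite{ARLV}. It shows that the results of this section apply to the Markov chain itself.

\begin{proposition}[No approximation is needed]\label{prop:exact}
For any initial law, the marginals of the social-self Markov chain satisfy $P(t+1)=f(P(t))$.
\end{proposition}

\begin{proof}
Let $X(t)\in\cS$ be the zero-one matrix of the current states. The update rule says that $\mathbb E[X(t+1)\mid X(t)]=f(X(t))$. Take expectations and use the linearity of $f$.
\end{proof}

\subsection{Asymptotic behavior of the social-self NCPM}

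Put $M(\lambda)=\diag(\bm\alpha)\tilde A+\lambda(I-\diag(\bm\alpha))$ and $M=M(1)$. Let $\Sigma$ be the spectrum of $\Delta$ on row vectors with zero sum, that is, the spectrum of $\Delta$ with one copy of $1$ removed. Define
\[
\varrho=\max\{|z|: z\in\spec M(\lambda),\ \lambda\in\Sigma,\ z\ne1\},\qquad \max\emptyset=0.
\]
For comparison, the rate in~\cite{MB} is $\epsilon(\Delta)=\alpha_{\max}+(1-\alpha_{\max})\zeta(\Delta)$, where $\zeta(\Delta)=1-\sum_r\min_s\delta_{sr}$.

\begin{theorem}[Asymptotic behavior for arbitrary graphs]\label{thm:linear}
Let $d$ be the least common multiple of the numbers $\gcd(d',d'')$, where $d'$ and $d''$ range over the periods of the absorbing SCCs of $G(\tilde A)$ and $G(\Delta)$, respectively. For a solution of the social-self NCPM put
\[
P^*=M^\infty P(0)\Delta^\infty .
\]
\begin{enumerate}
\item $P(t)$ approaches, exponentially fast, a periodic solution whose period divides $d$ and whose time average is $P^*$.
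\item All solutions converge if and only if $d=1$.
\item $\max_{P(0)\in\cS}\limsup_{t\to\infty}\|P(t)-P^*\|_\infty^{1/t}=\varrho$.
\item Suppose $G(\Delta)$ has only one absorbing SCC. Then
\[
\varrho\le\alpha_{\max}+(1-\alpha_{\max})\max_{\lambda\in\Sigma}|\lambda|\le\epsilon(\Delta).
\]
If the network is also undirected, then
\begin{equation}\label{eq:sharp}
\varrho\le\max\big\{|(1-a)\lambda\pm a|:\lambda\in\Sigma,\ a\in\{\alpha_{\min},\alpha_{\max}\}\big\},
\end{equation}
with equality when the network is bipartite and $\bm\alpha$ is constant.
\end{enumerate}
\end{theorem}

We first locate the eigenvalues on the unit circle.

\begin{lemma}[Unimodular eigenvalues]\label{lem:unit}
Let $|\lambda|\le1$ and $|z|=1$. Then $z\in\spec M(\lambda)$ if and only if $\lambda=z$ and $z\in\spec\tilde A$.
\end{lemma}

\begin{proof}
Suppose $M(\lambda)x=zx$, scaled so that $x_i=1=\|x\|_\infty$. Then $z=\alpha_i(\tilde Ax)_i+(1-\alpha_i)\lambda$ is a proper convex combination of two points of the closed unit disc, so $\lambda=z$. Both implications now follow from $M(z)-zI=\diag(\bm\alpha)(\tilde A-zI)$.
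\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $W$ be a $\Delta$-invariant space of complex row vectors. A basis of $W$ that triangularizes $\Delta$ makes $f$ block triangular on the matrices with rows in $W$. Hence the spectrum of $f$ on these matrices is
\begin{equation}\label{eq:spec}
\bigcup_{\lambda\in\spec(\Delta|_W)}\spec M(\lambda).
\end{equation}

(i) Since $\|f(X)\|_\infty\le\|X\|_\infty$, all eigenvalues of $f$ lie in the closed unit disc, and those on the circle are semisimple. By~\eqref{eq:spec} and Lemma~\ref{lem:unit}, the latter are the common unimodular eigenvalues of $\tilde A$ and $\Delta$. They satisfy $z^d=1$, which gives the exponential approach to a periodic solution.

To identify the average, let $\cE(X)=M^\infty X\Delta^\infty$. From $f(X)\Delta^\infty=MX\Delta^\infty$ we get $\cE\circ f=\cE$. If $f(X)=X$, then $X(I-\Delta^\infty)$ is also fixed. Its rows lie in an invariant space on which $\Delta$ does not have the eigenvalue $1$, so it vanishes by~\eqref{eq:spec} and Lemma~\ref{lem:unit}. Thus $X=X\Delta^\infty=X\Delta$, then $MX=X$, and therefore $X=\cE(X)$. The time average of any orbit $f^t(X)$ is fixed and has the same image under $\cE$ as $X$, so it equals $\cE(X)$. In particular, $\cE$ is the spectral projection of $f$ for the eigenvalue $1$.

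(iii) We have $P(t)-P^*=f^t((I-\cE)P(0))$. As $P(0)$ ranges over $\cS$, the matrices $(I-\cE)P(0)$ lie in $(I-\cE)Z$ and span it. By~\eqref{eq:spec}, the spectral radius of $f$ on this space is $\varrho$.

(ii) If $d=1$, apply (i). If $d>1$, then $\tilde A$ and $\Delta$ share a unimodular eigenvalue other than $1$, so $\varrho=1$. By (iii), some solution does not converge exponentially to $P^*$. By (i), that solution does not converge at all.

(iv) The first bound follows from $\|M(\lambda)\|_\infty\le\alpha_{\max}+(1-\alpha_{\max})|\lambda|$. Subtracting from each column of $\Delta$ its minimum does not change the action on zero-sum rows, and leaves a nonnegative matrix with row sums $\zeta(\Delta)$. Hence $|\lambda|\le\zeta(\Delta)$ on $\Sigma$.

In the undirected case let $M(\lambda)x=zx$ with $x\neq0$. Multiply the $i$-th equation by $N_i\overline{x_i}/\alpha_i$ and sum over $i$. This gives $z=a\mu+(1-a)\lambda$, where
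\[
a=\frac{\sum_iN_i|x_i|^2}{\sum_iN_i|x_i|^2/\alpha_i}\in[\alpha_{\min},\alpha_{\max}],
\qquad
\mu=\frac{x^*Ax}{\sum_iN_i|x_i|^2}\in[-1,1].
\]
The modulus of $a\mu+(1-a)\lambda$ is convex in each of $a$ and $\mu$, which proves~\eqref{eq:sharp}. On a bipartite network $\pm1\in\spec\tilde A$. If also $\bm\alpha=a\one$, both numbers $(1-a)\lambda\pm a$ are eigenvalues of $M(\lambda)$, and neither equals $1$ because $1\notin\Sigma$.
\end{proof}

Let $\Theta_1,\dots,\Theta_m$ be the absorbing SCCs of $G(\Delta)$, with matrices $\Delta_1,\dots,\Delta_m$, and let $\Lambda$ be the set of transient products. Let $\Delta_0$ and $B_l$ be the blocks of $\Delta$ from $\Lambda$ to $\Lambda$ and from $\Lambda$ to $\Theta_l$. Superscripts on $P$ select columns.

\begin{corollary}[Shares of the absorbing components]\label{cor:shares}
Let the social network be strongly connected. Then $p^*_{ir}=0$ for $r\in\Lambda$ and $p^*_{ir}=\gamma_lw_r(\Delta_l)$ for $r\in\Theta_l$, where
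\[
\gamma_l=\bm w(M)^\top\big(P^{\Theta_l}(0)+P^\Lambda(0)(I-\Delta_0)^{-1}B_l\big)\one,
\qquad w_i(M)\propto w_i(\tilde A)/\alpha_i .
\]
In the social-self Markov chain, almost surely all individuals eventually stay in one common absorbing SCC, and this is $\Theta_l$ with probability $\gamma_l$.
\end{corollary}

\begin{proof}
Here $M^\infty=\one\bm w(M)^\top$, and $M-I=\diag(\bm\alpha)(\tilde A-I)$ gives $\bm w(M)$. The vector $(I-\Delta_0)^{-1}B_l\one$ lists the probabilities that $\Delta$ carries a transient product into $\Theta_l$, which gives the formula for $P^*$.

From any configuration the following has positive probability. Everyone uses only self conversion until all hold products in absorbing SCCs. Then the SCC of individual $1$ spreads along a spanning tree, one imitation at a time, while all others keep using self conversion. Once all individuals are in the same $\Theta_l$ they remain there. The chain is finite, so this state of affairs is reached almost surely. The probability of ending in $\Theta_l$ is therefore $\lim_t\sum_{r\in\Theta_l}p_{1r}(t)$, which is $\gamma_l$ by Proposition~\ref{prop:exact} and Theorem~\ref{thm:linear}(i).
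\end{proof}

\subsection{Interpretations of Theorem~\ref{thm:linear}}

On an undirected network, convergence fails only if the network is bipartite and some $\Theta_l$ has even period. For example, let $\Delta$ permute three products cyclically and let all $\alpha_i=1/2$. This case is outside the hypotheses of~\cite{MB}, yet $\varrho\le\sqrt3/2$ on every undirected network. On such networks the weight of individual $i$ in the limit is proportional to $N_i/\alpha_i$. Finally, several absorbing SCCs coexist only in expectation, since each realization selects one of them.

\section{Analysis of the Self-social Network Competitive Propagation Model}

\subsection{Global stability for two products}

\begin{theorem}[Two products, arbitrary open-mindedness]\label{thm:two}
Let $R=2$ and suppose $\Delta$ is not a permutation matrix. For every network and every $\bm\alpha\in(0,1)^n$, the map $F$ has a unique fixed point in $\cS$. It is linearly stable, and every solution converges to it exponentially fast.
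\end{theorem}

The exclusion is necessary. If $\Delta=I$, every matrix with equal rows is fixed, and if $\Delta$ swaps the products, then $F(P)=P\Delta$. The proof encloses the attractor in a box, as is usual for mixed monotone maps~\cite{Smith}, and then compares the two ends of the box by their ratio.

\begin{proof}
Put $\sigma=\delta_{11}+\delta_{22}\in(0,2)$. If $\delta_{11}=\delta_{22}$, then $F$ acts affinely on the first column of $P$, with absolute row sums
\[
|\sigma-1-\alpha_i\sigma/2|+\alpha_i\sigma/2=\max\{\sigma-1,\ 1-(1-\alpha_i)\sigma\}<1 .
\]
This case is already in~\cite{MB}.

Otherwise $s_i=\bm p^{(i)}\bm\delta\in[0,1]$ is an affine coordinate for the $i$-th row. For a vector $x$ write $\bar x=\tilde Ax$. Set $e_i=1-(1-\alpha_i)\sigma$ and $c_i=\sigma-(2-\alpha_i)\delta_{11}\delta_{22}$. A direct computation gives $C(\alpha_i)\bm\delta=c_i\one-e_i\bm\delta$, so~\eqref{eq:F} becomes
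\begin{equation}\label{eq:s}
s_i(t+1)=c_i+s_i(t)\big(\alpha_i\bar s_i(t)-e_i\big).
\end{equation}
Since $0<\sigma<2$, we have
\begin{equation}\label{eq:e}
e_i<1,\qquad 2\alpha_i-e_i<1 .
\end{equation}
The first entry of $C(\alpha_i)\bm\delta$ is $(1-\alpha_i)\delta_{11}^2+(1-\delta_{11})\delta_{22}>0$, and the second is positive in the same way. Hence $s_i>0$ on $F(\cS)$.

The decreasing intersection $\Omega=\bigcap_tF^t(\cS)$ is nonempty and compact, and $F(\Omega)=\Omega$. Let $U_i\ge L_i>0$ be the maximum and minimum of $s_i$ on $\Omega$. Choose $i$ maximizing $U_i/L_i$ and drop the index $i$. By this choice $L\bar U\le U\bar L$. From~\eqref{eq:s} and $F(\Omega)=\Omega$,
\[
U-L\le\max_{x\in[L,U]}x(\alpha\bar U-e)-\min_{x\in[L,U]}x(\alpha\bar L-e).
\]

\emph{Case 1: $\alpha\bar U\le e$.} The right side is $e(U-L)+\alpha(L\bar U-U\bar L)\le e(U-L)$.

\emph{Case 2: $\alpha\bar L\le e\le\alpha\bar U$.} The right side is $\alpha U(\bar U-\bar L)\le\alpha\bar U(U-L)\le\alpha(U-L)$.

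\emph{Case 3: $e\le\alpha\bar L$.} The right side is
\[
\big(\alpha(\bar U+\bar L)-e\big)(U-L)+\alpha(L\bar U-U\bar L)\le(2\alpha-e)(U-L).
\]

By~\eqref{eq:e} and $\alpha<1$, each case forces $U=L$. So $\Omega$ is a single point $s^*$, which is the only fixed point and attracts $\cS$ uniformly. In the norm $\max_i|\xi_i|/s_i^*$, the Jacobian of~\eqref{eq:s} at $s^*$ has norm at most
\[
\max_i\big(|\alpha_i\bar s_i^*-e_i|+\alpha_i\bar s_i^*\big)\le\max_i\max\{e_i,\ 2\alpha_i-e_i\}<1 .
\]
This gives linear stability and the exponential rate.
\end{proof}

\subsection{Global stability for nearly equal open-mindedness}

\begin{theorem}[Any number of products]\label{thm:hom}
Let $\Delta$ be primitive and let $a\in(0,1)$.
\begin{enumerate}
\item If $\bm\alpha=a\one$, then on every network every solution of the self-social NCPM converges exponentially fast to $\one\bm w(C(a))^\top$.
\item There is $\eta>0$, depending only on $\Delta$ and $a$, such that on every network with $\max_i|\alpha_i-a|\le\eta$ the fixed point is unique and attracts all solutions exponentially fast.
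\end{enumerate}
\end{theorem}

\begin{proof}
(i) The matrix $C=C(a)$ has the zero pattern of $\Delta$, so it is primitive. Let $\lambda$ be its Perron value, $\bm w=\bm w(C)$, and $\bm v$ its right Perron vector with $\bm w^\top\bm v=1$. Put $E=\bm v\bm w^\top$. Choose $T$ and $c\in(0,1)$ with $C^T\succeq cE$, and let $c'=c\,v_{\min}/v_{\max}$.

Along a given solution,
\[
P(t+1)=P(t)C+W(t)P(t),\qquad W(t)=a\diag(P(t)\bm\delta)\tilde A\succeq0 .
\]
Since $E$ commutes with $C$, the matrices $Y_\theta(t)=P(t)(I-\theta E)$, $0\le\theta\le1$, obey the same linear recursion. Thus $Y_\theta(t)\succeq0$ implies that $Y_\theta$ stays nonnegative and that
\[
Y_\theta(t+T)\succeq Y_\theta(t)C^T\succeq c(1-\theta)P(t)E\succeq c'(1-\theta)P(t+T)E .
\]
The last step uses $v_{\min}\one\preceq P\bm v\preceq v_{\max}\one$ on $\cS$. In other words, $Y_{\theta+c'(1-\theta)}(t+T)\succeq0$. Starting from $\theta=0$, we get $Y_\theta(t)\succeq0$ with $1-\theta=(1-c')^{\lfloor t/T\rfloor}$.

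The $i$-th row $\bm y$ of this matrix satisfies $\bm y\bm v\le(1-\theta)v_{\max}$ and $\bm p^{(i)}(t)-\bm w^\top=\bm y-(\bm y\one)\bm w^\top$. Therefore
\begin{equation}\label{eq:uniform}
\|P(t)-\one\bm w^\top\|_\infty\le2\,\frac{v_{\max}}{v_{\min}}\,(1-c')^{\lfloor t/T\rfloor}.
\end{equation}

(ii) Let $F_0$ be the map with $\bm\alpha=a\one$. From $\lambda=\bm w^\top C\one$ we get $a\bm w^\top\bm\delta=1-\lambda$. So the Jacobian of $F_0$ at $\one\bm w^\top$ acts on rows by
\[
\bm\xi^{(i)}\mapsto\bm\xi^{(i)}C+(1-\lambda)\bm\xi^{(-i)}+a(\bm\xi^{(i)}\bm\delta)\bm w^\top .
\]
On the rows annihilating $\bm v$, choose a norm $|\cdot|$ in which $C$ has norm $\lambda'<\lambda$. Then $\max_i|\bm\xi^{(i)}(I-E)|$ is a norm on $Z$. Since $\bm w^\top(I-E)=0$, the Jacobian has norm at most $1-\lambda+\lambda'<1$.

In this norm the first two derivatives of $F_0$ on $\cS$ are bounded, and $F-F_0$ and its derivative are $O(\eta)$, with constants independent of the network. Hence there is a closed ball in $\cS$ about $\one\bm w^\top$, of radius independent of the network, which $F$ maps contractively into itself for all small $\eta$. By~\eqref{eq:uniform}, an iterate of $F_0$, again independent of the network, maps $\cS$ into the ball of half that radius. For small $\eta$ the same iterate of $F$ maps $\cS$ into the full ball. The contraction principle finishes the proof.
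\end{proof}

\subsection{Non-uniqueness of the fixed point}

Fix $0<a_2<a_1<1$. Put $\nu_j=(1-a_j)/a_j$, so that $\nu_1<\nu_2$, and choose an integer $N$ with
\begin{equation}\label{eq:N}
(N-1)\nu_1\ge\nu_2 .
\end{equation}
Take the complete bipartite network $K_{N,N}$. On each side, let $N-1$ individuals have open-mindedness $a_1$ (type 1) and let one have $a_2$ (type 2). For example, $a_1=1/2$, $a_2=1/3$ and $N=3$ give a network with six nodes.

\begin{theorem}[Multistability]\label{thm:multi}
On this network, for every $R\ge4$ there is a conversion matrix $\Delta\succ0$ for which the self-social NCPM has at least $\lfloor R/2\rfloor$ linearly stable fixed points.
\end{theorem}

We group the products into pairs and arrange that no pair can invade a market held by another. Every individual observes the two types in the proportions $\theta_1=1-1/N$ and $\theta_2=1/N$, which is the mixing structure of Levene's model~\cite{Levene}. For quantities indexed by type write $\av{x}=\theta_1x_1+\theta_2x_2$, with products inside the brackets taken type by type. Put $k_j=1+2\nu_j$.

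A \emph{pair} is a conversion matrix
\[
\begin{bmatrix}1-\ell_1&\ell_1\\ \ell_2&1-\ell_2\end{bmatrix},\qquad 0<\ell_2<\ell_1<1 .
\]
We describe it by $S=\ell_1+\ell_2$ and $\Pi=\ell_1\ell_2$. With $\bm\ell=(\ell_1,\ell_2)^\top$, we use the coordinates $(x,y)=(\bm z\one,\bm z\bm\ell)$ for rows $\bm z\in\mathbb R^2$. The matrix $C(a_j)$ of the pair is positive with row sums below one, so $G_j=a_j(I-C(a_j))^{-1}$ is positive. Direct multiplication gives
\[
G_j^{-1}\one=\one-\bm\ell,\qquad G_j^{-1}\bm\ell=(1+\nu_jS)\bm\ell-k_j\Pi\one .
\]
Hence $\bm z\mapsto\bm zG_j$ reads
\begin{equation}\label{eq:G}
(x,y)\mapsto(x+\hat y,\ \hat y),\qquad \hat y=b_j(k_j\Pi x+y),\qquad b_j=\frac1{1+\nu_jS-k_j\Pi}.
\end{equation}
Let $\beta_j=1/(1+\nu_jS)$ be the value of $b_j$ at $\Pi=0$.

\begin{lemma}[A market held by one pair]\label{lem:pair}
Fix $S\in(0,1)$. For every small $\eta>0$ there is a pair with this $S$ and with $\Pi=O(\eta)$ whose two-product fixed point has rows $\bm p_j$ depending only on the type $j$. The numbers $h_j=\bm p_j\bm\ell$ satisfy
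\begin{equation}\label{eq:h}
\av h=\eta,\qquad \frac{h_j}{1-h_j}=b_j(k_j\Pi+\eta),
\end{equation}
and $h_j=g_j\eta+O(\eta^2)$, where $g_j=g_j(S)$ and $\av g=1$. Moreover, $\varphi(S)=g_1-g_2$ is strictly increasing and $\psi(S)=\varphi(S)/(1-\av\beta)$ is strictly decreasing.
\end{lemma}

\begin{proof}
View~\eqref{eq:h} as three equations for $(h_1,h_2,\Pi)$. Their linearization at the origin is $\av h=\eta$, $h_j=\beta_j(k_j\Pi+\eta)$, which is uniquely solvable. The implicit function theorem gives a solution with $\Pi=\pi\eta+O(\eta^2)$ and $h_j=g_j\eta+O(\eta^2)$, where
\[
\pi=\frac{1-\av\beta}{\av{k\beta}},\qquad g_j=\beta_j(1+k_j\pi).
\]
Since $1-\beta_j=S\nu_j\beta_j$, we have $0<\pi<S/2$. For small $\eta$ the numbers $S$ and $\Pi$ therefore define a pair, with $\ell_1=S+O(\eta)$ and $\ell_2=\pi\eta/S+O(\eta^2)$. Also
\[
g_j-\pi/S=\beta_j\big(1-\pi/S+(k_j-\nu_j)\pi\big)>0 .
\]
Thus $\ell_2<h_j<\ell_1$, and there is a probability row $\bm p_j$ with coordinates $(1,h_j)$. By~\eqref{eq:G} and~\eqref{eq:h} it satisfies $\bm p_j=(1-h_j)\av{\bm p}G_j$, which is the fixed point equation of~\eqref{eq:F}.

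The identity $k_j\beta_j=2/S+(1-2/S)\beta_j$ gives
\[
\varphi=(\beta_1-\beta_2)\big(1+\pi(1-2/S)\big)=\frac{\beta_1-\beta_2}{\av{k\beta}} .
\]
The ratio $q=\beta_1/\beta_2$ exceeds one and increases strictly with $S$. Using $\beta_1-\beta_2=S(\nu_2-\nu_1)\beta_1\beta_2$ and $1-\av\beta=S\av{\nu\beta}$, we find
\[
\varphi=\frac{q-1}{\theta_1k_1q+\theta_2k_2},\qquad
\frac{\nu_2-\nu_1}{\psi}=\frac{(\theta_1\nu_1q+\theta_2\nu_2)(\theta_1k_1q+\theta_2k_2)}{q}.
\]
The first expression increases strictly with $q$. The second has derivative $\theta_1^2\nu_1k_1-\theta_2^2\nu_2k_2/q^2$. This is positive because~\eqref{eq:N} gives $\theta_1\nu_1\ge\theta_2\nu_2$ and $\theta_1k_1\ge\theta_2k_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
\emph{(1) Choice of the pairs.}
Let $m=\lfloor R/2\rfloor$ and choose $0<S_1<\dots<S_m<1$. Write $\varphi_l=\varphi(S_l)$ and $\psi_l=\psi(S_l)$. Define $\omega_1=0$ and
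\[
\omega_{l+1}-\omega_l=-\theta_1\theta_2\,\frac{\psi_l+\psi_{l+1}}2\,(\varphi_{l+1}-\varphi_l).
\]
Then
\begin{equation}\label{eq:omega}
\theta_1\theta_2\,\psi_{l'}(\varphi_{l'}-\varphi_l)+\omega_{l'}-\omega_l<0\qquad(l'\ne l).
\end{equation}
Indeed, for $l'>l$ the left side is the sum over $l\le u<l'$ of
$\theta_1\theta_2\big(\psi_{l'}-\frac12(\psi_u+\psi_{u+1})\big)(\varphi_{u+1}-\varphi_u)$,
and these terms are negative by Lemma~\ref{lem:pair}. For $l'<l$ it is minus the sum of the same expressions over $l'\le u<l$, and they are then positive.

For small $\varepsilon>0$, let pair $l$ be given by Lemma~\ref{lem:pair} with $S=S_l$ and $\eta=\varepsilon+\omega_l\varepsilon^2$. Let $\Delta^\circ$ be block diagonal with these $m$ blocks, and with a further block $[1]$ if $R$ is odd. For each $l$, the lemma gives a fixed point $P_l$ supported on pair $l$. We show that every $P_l$ is linearly stable.

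\emph{(2) The Jacobian at $P_l$.}
Unprimed symbols refer to pair $l$ and primed symbols to another pair $l'$. For an individual $i$, write $h_i$ for the value of $h$ at the type of $i$. By~\eqref{eq:F}, the linearized equations for the columns of pair $l'$ are closed:
\begin{equation}\label{eq:inv}
\bm z^{(i)}\mapsto\bm z^{(i)}C'(\alpha_i)+\alpha_i(1-h_i)\bm z^{(-i)} .
\end{equation}
The same is true of the extra product, whose block is nonnegative with row sums $1-\alpha_ih_i<1$. The Jacobian on $Z$ is therefore block triangular. Its remaining diagonal block is the two-product Jacobian of pair $l$, which has spectral radius below one by Theorem~\ref{thm:two}.

It remains to treat~\eqref{eq:inv}. For this it suffices that the positive $2\times2$ matrix $H=\av{(1-h)G'}$ have spectral radius below one. In that case put
\[
\bar{\bm z}=\one^\top\av{G'}(I-H)^{-1},\qquad
\bm z_j=\big((1-h_j)\bar{\bm z}+\one^\top\big)G'_j\succ0 .
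\]
Then $\av{\bm z}=\bar{\bm z}$, and~\eqref{eq:inv} sends $\bm z_j$ to $\bm z_j-a_j\one^\top$. A nonnegative operator that strictly decreases every entry of a positive vector has spectral radius below one.

\emph{(3) No pair can invade.}
Put $u=\Pi'\av{(1-h)b'k}$ and $v=\av{(1-h)b'}$. By~\eqref{eq:G}, in the coordinates of pair $l'$ the matrix $H$ acts as
\[
(x,y)\mapsto\big((1-\eta+u)x+vy,\ ux+vy\big).
\]
Thus $\det H=(1-\eta)v$, which tends to $\av{\beta'}\in(0,1)$ as $\varepsilon\to0$, and $-\det(I-H)=u+v\eta-\eta$. Equation~\eqref{eq:h} for pair $l'$ gives
\[
u+v\eta'=\Big\langle\frac{(1-h)h'}{1-h'}\Big\rangle=\eta'+\Big\langle\frac{h'(h'-h)}{1-h'}\Big\rangle .
\]
Consequently
\[
-\det(I-H)=\Big\langle\frac{h'(h'-h)}{1-h'}\Big\rangle+(\eta'-\eta)(1-v).
\]
Since $\av{g'-g}=0$, we have $\av{g'(g'-g)}=\theta_1\theta_2\varphi_{l'}(\varphi_{l'}-\varphi_l)$. Hence
\[
\lim_{\varepsilon\to0}\frac{-\det(I-H)}{\varepsilon^2}
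=(1-\av{\beta'})\big(\theta_1\theta_2\psi_{l'}(\varphi_{l'}-\varphi_l)+\omega_{l'}-\omega_l\big)<0
\]
by~\eqref{eq:omega}. Fix $\varepsilon$ so small that $\det(I-H)>0$ and $\det H<1$ for all $l\ne l'$. The two eigenvalues of $H$ are real, lie on the same side of $1$, and have product less than $1$. So the Perron value of $H$ is less than $1$, and every $P_l$ is linearly stable.

\emph{(4) Making $\Delta$ positive.}
For each $l$ choose a norm on $Z$ in which the Jacobian at $P_l$ has norm below one. Choose disjoint closed balls in $\cS$ about the $P_l$, in these norms, on which the Jacobian has norm at most some $\kappa<1$. Let $\Delta=(1-\mu)\Delta^\circ+\mu\one\one^\top/R$. The corresponding map preserves $\cS$ and tends to the unperturbed one in $C^1(\cS)$ as $\mu\to0$. For small $\mu>0$ it therefore maps each ball into itself, with Jacobian norm below one. Each ball then contains a linearly stable fixed point.
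\end{proof}

Theorems~\ref{thm:hom} and~\ref{thm:multi} together give a dichotomy.

\begin{corollary}[Admissible levels of open-mindedness]
Let $R\ge4$ and $\emptyset\ne\mathcal A\subseteq(0,1)$. The self-social NCPM has a globally attracting fixed point for every undirected network, every $\Delta\succ0$ and every $\bm\alpha$ with entries in $\mathcal A$ if and only if $\mathcal A$ is a single point.
\end{corollary}

\subsection{Instability of a unique fixed point}

One might still hope that each solution converges to some fixed point, at least when there is only one. This is also false.

\begin{theorem}[Non-convergence]\label{thm:osc}
Let the network be a single edge and let $R\ge7$. There are $\Delta\succ0$ and $\bm\alpha\in(0,1)^2$ such that the self-social NCPM has exactly one fixed point, but $P(t)$ has no limit for Lebesgue-almost every $P(0)\in\cS$.
\end{theorem}

The mechanism is delayed negative feedback, as in Hutchinson's equation~\cite{Hutchinson}, with two intermediate products supplying the delay. We use the following consequence of the center-stable manifold theorem~\cite[Theorem~III.7]{Shub}. If the Jacobian of a smooth map at a fixed point is invertible and has an eigenvalue of modulus greater than one, then the points whose forward orbits stay in a small enough neighborhood lie in a $C^1$ disc of positive codimension. The passage from this to a null basin follows~\cite{LSJR}.

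\begin{proof}
\emph{(1) Construction.}
Split the products into groups $J_1,\dots,J_5$ of sizes $R-5,1,1,2,1$. Let $Q$ be a $5\times5$ matrix with zero row sums and positive off-diagonal entries, and let $\tau\in(0,1)$. Both are chosen below. For $r\in J_u$ and $s\in J_v$ with $u\ne v$, put $\delta_{rs}=\varepsilon Q_{uv}/|J_v|$. The remaining probability $1+\varepsilon Q_{uu}$ stays in $J_u$. For $u\in\{1,4\}$, put $\delta_{rr}=\tau$ and share the rest equally among the other members of $J_u$.

For small $\varepsilon>0$ we have $\Delta\succ0$. Its diagonal is constant on groups, with values given by a vector $\bm d$ that is affine in $\varepsilon$ and equals $(\tau,1,1,\tau,1)^\top$ at $\varepsilon=0$. Take $\alpha_1=1/3$ and $\alpha_2=\varepsilon$. By~\eqref{eq:F}, the rows $\bm x,\bm y$ of group totals of the two individuals evolve by the closed map $\hat F(\bm x,\bm y)=(\bm x+\Phi,\ \bm y+\varepsilon\Psi)$, where
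\[
\Phi=\varepsilon\bm xQ+\tfrac13\big((\bm x\bm d)\bm y-\bm x\diag(\bm d)\big),\qquad
\Psi=\bm yQ+(\bm y\bm d)\bm x-\bm y\diag(\bm d).
\]
We regard $\hat F$ as a polynomial map of the eight-dimensional affine space $\bm x\one=\bm y\one=1$. All derivatives are taken in this space.

\emph{(2) Uniqueness.}
The matrices $K_i=(I-C(\alpha_i))^{-1}$ are positive. At a fixed point of $F$, the row $\bm p^{(1)}$ is a positive multiple of $\bm p^{(2)}K_1$, and $\bm p^{(2)}$ is a positive multiple of $\bm p^{(1)}K_2$. So $\bm p^{(1)}=\bm w(K_2K_1)^\top$, which determines the fixed point. One exists by Brouwer's theorem. The same argument, with $I+\varepsilon Q-\alpha_i\diag(\bm d)$ in place of $C(\alpha_i)$, shows that $\hat F$ has only one fixed point in probability rows.

\emph{(3) The slow dynamics.}
At $\varepsilon=0$, the equation $\Phi=0$ is solved by
\[
\bm x=\chi(\bm y)=\frac{(y_1,\ \tau y_2,\ \tau y_3,\ y_4,\ \tau y_5)}{y_1+y_4+\tau(y_2+y_3+y_5)} .
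\]
Let $V(\bm y)=\Psi(\chi(\bm y),\bm y)$ at $\varepsilon=0$. We choose $Q$ and $\tau$ so that $V$ has a positive zero $\bm y^\circ$ at which $DV$ is invertible and has an eigenvalue with positive real part.

The field $V$ is smooth in $(\bm y,Q,\tau)$ up to $\tau=0$ wherever $y_1+y_4>0$, and the required property survives small perturbations. So it is enough to verify it at $\tau=0$ for the matrix whose only nonzero off-diagonal entries are
\[
Q_{12}=\mu,\qquad Q_{23}=Q_{34}=1,\qquad Q_{45}=\mu+24,
\]
for some $\mu>0$. With $\kappa=(y_1+y_4)^{-1}-1$, the field is then
\[
V=\big((\kappa-\mu)y_1,\ \ \mu y_1-2y_2,\ \ y_2-2y_3,\ \ y_3+(\kappa-\mu-24)y_4,\ \ (\mu+24)y_4-y_5\big).
\]
It vanishes at
\[
\bm y^\circ=\frac{\big(96,\ 48\mu,\ 24\mu,\ \mu,\ \mu(\mu+24)\big)}{(\mu+1)(\mu+96)},
\]
where $\kappa=\mu$. In the coordinates $\xi_u=y_u/y_u^\circ-1$, $u\le4$, the linearization is
\[
\xi\mapsto\big(k,\ 2(\xi_1-\xi_2),\ 2(\xi_2-\xi_3),\ 24(\xi_3-\xi_4)+k\big),
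\qquad k=-(\mu+1)\frac{96\xi_1+\mu\xi_4}{\mu+96}.
\]
Its characteristic polynomial is
\[
z(z+2)^2(z+24)+\frac{\mu+1}{\mu+96}\Big(96(z+2)^2(z+24)+\mu\big(z(z+2)^2+96\big)\Big).
\]
The value at $z=0$ is $96(\mu+1)\ne0$. After division by $\mu+1$, the polynomial converges locally uniformly, as $\mu\to\infty$, to
\[
z(z+2)^2+96=(z+6)(z^2-2z+16),
\]
which has the roots $1\pm\mathrm i\sqrt{15}$. By Hurwitz's theorem a large $\mu$ has the required property. Fix such a $\mu$, and then fix $\tau>0$ and $Q$ with positive off-diagonal entries close enough to retain it. We keep the name $\bm y^\circ$ for the perturbed zero.

\emph{(4) Instability.}
Evaluate derivatives at $\varepsilon=0$ and $(\chi(\bm y^\circ),\bm y^\circ)$. The derivative $\Phi_x$ sends a zero-sum row $\bm\xi$ to $\frac13((\bm\xi\bm d)\bm y^\circ-\bm\xi\diag(\bm d))$. It is injective, because a row in its kernel is a multiple of the positive row $\bm y^\circ\diag(\bm d)^{-1}$. Its $\ell^1$ operator norm is at most $2/3$, so $I+\Phi_x$ is invertible too. The Schur complement $\Psi_y-\Psi_x\Phi_x^{-1}\Phi_y$ equals $DV(\bm y^\circ)$ and is invertible.

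The implicit function theorem, applied to $\Phi=\Psi=0$, now gives a positive fixed point of $\hat F$ for small $\varepsilon$, tending to $(\chi(\bm y^\circ),\bm y^\circ)$. Let $J_\varepsilon$ be the Jacobian of $\hat F$ there. It is invertible for small $\varepsilon$, since its limit is block triangular with diagonal blocks $I+\Phi_x$ and $I$. Moreover, with the derivatives in the middle term taken at this fixed point,
\[
\varepsilon^{-4}\det\big(J_\varepsilon-(1+\varepsilon z)I\big)
=\det\begin{bmatrix}\Phi_x-\varepsilon zI&\Phi_y\\ \Psi_x&\Psi_y-zI\end{bmatrix}
\longrightarrow\det\Phi_x\cdot\det\big(DV(\bm y^\circ)-zI\big)
\]
locally uniformly in $z$. By Hurwitz's theorem, for small $\varepsilon$ the matrix $J_\varepsilon$ has an eigenvalue $1+\varepsilon z$ with $\operatorname{Re}z>0$. Its modulus exceeds one. Fix such an $\varepsilon$.

\emph{(5) Almost no solution converges.}
A convergent orbit of $\hat F$ in probability rows tends to the unique fixed point, so it eventually lies in the center-stable disc, which is a null set. The Jacobian determinant of $\hat F$ is a nonzero polynomial. Hence $\hat F$ is a local diffeomorphism off a null set, and preimages of null sets are null. So the initial conditions of these convergent orbits form a null set. Finally, convergence of $P(t)$ implies convergence of the group totals, and passing to group totals is a surjective affine map, under which preimages of null sets are null.
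\end{proof}

\subsection{Interpretations}

When $\Delta\succ0$, all transition probabilities of the self-social Markov chain are positive, so its marginals converge to a limit that does not depend on the initial state. Theorems~\ref{thm:multi} and~\ref{thm:osc} thus show that the independence approximation can misrepresent the long-run behavior of this chain, whereas it is exact for the social-self chain. By Theorem~\ref{thm:hom}, neither multistability nor non-convergence can occur for $\Delta\succ0$ unless individuals differ in open-mindedness.

\section{Conclusion}

For the social-self NCPM we have determined when all solutions converge, their limits and the worst-case rate, for arbitrary social and product-conversion graphs. For the self-social NCPM with a positive conversion matrix, a globally attracting fixed point always exists when $R=2$, and need not exist for any $R\ge4$. We have not settled the case $R=3$ beyond Theorem~\ref{thm:hom}. Nor do we know whether non-convergent solutions exist for a positive conversion matrix when $3\le R\le6$.

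\begin{thebibliography}{99}

\bibitem{MB} W.~Mei and F.~Bullo. Competitive propagation: models, asymptotic behavior and multi-stage games. arXiv:1609.09547, 2016 (the version cited here). Journal version: Competitive propagation: models, asymptotic behavior and quality-seeding games. \emph{IEEE Trans. Network Science and Engineering}, 4(2):83--99, 2017.

\bibitem{Alutto} M.~Alutto, F.~Dabbene, A.~Fontan, K.~H. Johansson and C.~Ravazzi. Competition, switching, and control in coupled adoption-opinion dynamics. arXiv:2611.04407, 2026.

\bibitem{ARLV} C.~Asavathiratham, S.~Roy, B.~Lesieutre and G.~Verghese. The influence model. \emph{IEEE Control Systems Magazine}, 21(6):52--64, 2001.

\bibitem{BCD} P.~Bolzern, P.~Colaneri and G.~De Nicolao. Opinion influence and evolution in social networks: a Markovian agents model. arXiv:1711.09802, 2017.

\bibitem{PPTF} S.~E. Parsegov, A.~V. Proskurnikov, R.~Tempo and N.~E. Friedkin. Novel multidimensional models of opinion dynamics in social networks. arXiv:1505.04920, 2015.

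\bibitem{NOU} A.~Nedi\'c, A.~Olshevsky and C.~A. Uribe. Graph-theoretic analysis of belief system dynamics under logic constraints. arXiv:1810.02456, 2018.

\bibitem{Moran} P.~A.~P. Moran. Global stability of genetic systems governed by mutation and selection. \emph{Math. Proc. Cambridge Philos. Soc.}, 80:331--336, 1976.

\bibitem{Burger} R.~B\"urger. A survey on migration-selection models in population genetics. arXiv:1309.2576, 2013.

\bibitem{Smith} H.~L. Smith. Global stability for mixed monotone systems. \emph{J. Difference Equations and Applications}, 14:1159--1164, 2008.

\bibitem{Levene} H.~Levene. Genetic equilibrium when more than one ecological niche is available. \emph{American Naturalist}, 87:331--333, 1953.

\bibitem{Hutchinson} G.~E. Hutchinson. Circular causal systems in ecology. \emph{Ann. New York Acad. Sci.}, 50:221--246, 1948.

\bibitem{Shub} M.~Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.

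\bibitem{LSJR} J.~D. Lee, M.~Simchowitz, M.~I. Jordan and B.~Recht. Gradient descent only converges to minimizers. In \emph{Conference on Learning Theory}, 2016.

\end{thebibliography}

\end{document}
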